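# A Short Constructive Proof of the Single-Arc Reduction for Potential-Based Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gross, Pfetsch, Schewe, Schmidt, and Skutella showed that a connected, homogeneous, passive potential network with one source and one sink behaves like a single arc, and that its feasible flow values form an efficiently computable interval. We give a self-contained proof that needs no convex optimization. Two elementary inequalities on cuts yield existence, uniqueness, and an algorithm at once. The algorithm adapts a matrix scaling step of Linial, Samorodnitsky, and Wigderson, and the bound on its convergence rate depends only on the number of nodes. The interval is obtained exactly from the flow of value 1. For rational data and a fixed, efficiently computable potential function, it is obtained in polynomial time on a Turing machine, up to a tolerance in the bounds that enters the running time only through its logarithm.

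2010 *Mathematics Subject Classification.* 90B10, 90C35, 05C21.

*Key words and phrases.* Potential-based flows, Network reduction, Effective resistance, Maximum flow problem, Matrix scaling.

## 1. Introduction

This paper is concerned with *potential-based flows*, the standard stationary model for gas, water, and DC power networks; see Pfetsch et al. [15] for a survey. Gross et al. [8, Theorems 3.6 and 3.7] consider connected networks without switches in which all arcs obey a power law with the same exponent. They show that, between one source and one sink, such a network can be replaced by a single arc. They also show that the flow values compatible with given flow and potential bounds form an interval that can be computed efficiently.

Both statements follow by scaling the flow of value 1. The real work is to show that this flow exists, is unique, and can be computed. Existence and uniqueness go back to Duffin [6] and Birkhoff and Diaz [2]. The proof recalled in [8] is due to Collins et al. [3] and Maugis [14]: one minimizes a convex energy and obtains the potentials as Lagrange multipliers. Johnson [11] gives short proofs of this variational type. Efficient computation then requires a second, separate argument. Examples are the proximity and scaling method of Hochbaum and Shanthikumar [10], which solves a sequence of linear programs, and the $\varepsilon$-relaxation method of Bertsekas et al. [1]. Another line of work uses monotonicity to prove that adjusting one potential at a time converges; see Porsching [16].

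We settle all three questions with one procedure: sort the nodes by their imbalance, find the largest gap, and raise all potentials above the gap by the same amount. One inequality shows that the imbalance decreases geometrically. A second shows that the imbalance bounds the error in the flow. No energy, derivative, multiplier, or optimization subroutine occurs. For existence alone, minimizing an energy takes about as many lines. The simplification is that the same few lines now also prove the algorithmic part, so that the second argument disappears.

The largest-gap step is due to Linial et al. [13], who used it for matrix scaling. Our estimate of its progress follows the sharper analysis of Dadush and Ramachandran [4], which is the closest earlier work. A related rule appears in the market algorithm of Duan and Mehlhorn [5], and Henzinger et al. [9] compute $p$-norm flows by shifting potentials across randomly sampled cuts. The error bound is a quantitative form of the classical acyclicity argument for uniqueness; compare [11, Sections 2 and 3]. The final scaling argument is that of [8]. Our contribution is to combine these ideas into a complete proof. We are not aware of an earlier use of the largest-gap step for potential-based flows.

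Section 2 fixes the model. Section 3 contains the proof of both theorems of [8] and does not rely on any cited result. Section 4 adds an analysis of rounding errors, which is not carried out in [8].

## 2. Basic Model

**2.1. Potential Networks.** Let $G=(V,A)$ be a directed graph with $n\ge 2$ nodes and $m$ arcs. Parallel arcs are allowed. Each arc $a$ has a constant $\beta_a>0$ and flow bounds $\underline{x}_a\le\overline{x}_a$. Each node $v$ has potential bounds $\underline{\pi}_v\le\overline{\pi}_v$. Flows $x\in\mathbb{R}^A$ and potentials $\pi\in\mathbb{R}^V$ are linked by

$$\pi_u-\pi_v=\beta_a\,\psi(x_a),\qquad a=(u,v)\in A, \tag{1}$$

where

$$\psi=\alpha\,\mu,\qquad \mu(z):=\operatorname{sgn}(z)\,|z|^r,$$

for real constants $\alpha,r>0$. In the terminology of [8], this is a *homogeneous passive potential network*. All networks below are of this kind. We assume that the underlying undirected graph is connected; Remark 3.6 covers the other case.

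**2.2. Potential-Based Flows.** By (1), the potentials determine the flow on every arc $a=(u,v)$ and hence the net outflow of every node:

$$x_a(\pi):=\psi^{-1}\Big(\frac{\pi_u-\pi_v}{\beta_a}\Big),\qquad q_v(\pi):=\sum_{a\in\delta^{\rm out}(v)}x_a(\pi)-\sum_{a\in\delta^{\rm in}(v)}x_a(\pi).$$

Here $\delta^{\rm out}(v)$ and $\delta^{\rm in}(v)$ are the arcs leaving and entering $v$. Both maps are continuous, and they do not change if a constant is added to all potentials.

For $S\subseteq V$, let $\delta(S)$ be the set of arcs with exactly one end in $S$. The *flow out of $S$* on such an arc is $x_a$ if its tail lies in $S$, and $-x_a$ otherwise. It is an increasing function of the potential at the end in $S$ minus the potential at the other end. These flows add up to $\sum_{v\in S}q_v(\pi)$. In particular, $\sum_{v\in V}q_v(\pi)=0$.

Let $b\in\mathbb{R}^V$ satisfy $\sum_v b_v=0$. The pair $(x(\pi),\pi)$ is a *potential-based $b$-flow* if $q(\pi)=b$. In general, we call $e:=b-q(\pi)$ the *imbalance* of $\pi$. Its entries sum to zero.

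For distinct nodes $s$ and $t$, a *potential-based $s$-$t$-flow of value $\lambda\in\mathbb{R}$* is a potential-based $b$-flow with $b_s=\lambda$, $b_t=-\lambda$, and $b_v=0$ elsewhere. It is *feasible* if it satisfies all flow and potential bounds.

**2.3. Algorithmic Problems.** Let $I_G$ be the set of values of feasible potential-based $s$-$t$-flows. The problem $s$-$t$-FlowFeasibility asks whether $I_G$ is nonempty. The problem $s$-$t$-MaxFlow asks for a feasible flow of value $\max I_G$. We work with real numbers in Section 3 and with a Turing machine in Section 4.

## 3. Passive Networks

We write $\|\cdot\|$ for the Euclidean norm. The first inequality says that the net outflows control the flow on every arc.

**Lemma 3.1.** *For all $\pi,\pi'\in\mathbb{R}^V$ and $a\in A$,*

$$|x_a(\pi')-x_a(\pi)|\le\|q(\pi')-q(\pi)\|_1 .$$

*Proof.* If $\pi'-\pi$ has the same value at both ends of $a$, the left-hand side is zero. Otherwise, let $S$ be the set of nodes at which $\pi'-\pi$ is at least the larger of these two values. Passing from $\pi$ to $\pi'$ increases the flow out of $S$ on every arc of $\delta(S)$, and $a$ is one of these arcs. The increases add up to $\sum_{v\in S}(q_v(\pi')-q_v(\pi))$. □

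The second inequality says that sending flow from nodes of high imbalance to nodes of low imbalance makes progress, no matter which arcs carry it.

**Lemma 3.2.** *Let $e$ be the imbalance of $\pi$. Let $\emptyset\ne S\subsetneq V$ and $\gamma>0$ satisfy $e_u-e_v\ge\gamma$ for all $u\in S$ and $v\notin S$. Raise all potentials in $S$ by $h\ge0$. Let $f(h)$ be the increase of the total flow out of $S$, and let $e'$ be the new imbalance. Then*

$$\|e'\|^2\le\|e\|^2-2f(h)\big(\gamma-f(h)\big).$$

*Proof.* Flows change only on $\delta(S)$, and on none of these arcs does the flow out of $S$ decrease. Thus $d:=e-e'$ is nonnegative on $S$ with sum $f(h)$, and nonpositive outside $S$ with sum $-f(h)$. This gives $e^\top d\ge\gamma f(h)$ and $\|d\|^2\le2f(h)^2$. Now expand $\|e-d\|^2$. □

The bound is best for $f(h)=\gamma/2$, which suggests the following step.

> GapStep
>
> **Input:** Potentials $\pi$ with imbalance $e$.
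>
> **Step:** If $e=0$, do nothing. Otherwise, sort the entries of $e$. Let $\gamma$ be the largest gap between consecutive entries, and let $S$ be the set of nodes above this gap. Raise the potentials in $S$ by the amount $h$ with $f(h)=\gamma/2$.

The step is well defined. If $e\neq0$, its entries are not all equal, so $\gamma>0$. The function $f$ is continuous with $f(0)=0$. It is strictly increasing and unbounded because $\delta(S)\ne\emptyset$.

**Theorem 3.3.** *Let $G$ be a connected homogeneous passive potential network, and let $\sum_v b_v=0$. Then a potential-based $b$-flow $(x,\pi)$ exists, and it is unique up to adding a constant to $\pi$. The potentials $\pi^k$ obtained from $\pi^0=0$ by $k$ applications of* GapStep *satisfy*

$$\|x(\pi^k)-x\|_\infty\le\sqrt n\,\|b\|\,\exp\big(-k/(4n^3)\big). \tag{2}$$

*Proof.* The entries of $e$ sum to zero, and consecutive entries differ by at most $\gamma$. Hence $|e_v|\le n\gamma$ for all $v$, and $\|e\|^2\le n^3\gamma^2$. By Lemma 3.2, each step achieves

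$$\|e'\|^2\le\|e\|^2-\frac{\gamma^2}{2}\le\Big(1-\frac1{2n^3}\Big)\|e\|^2 .$$

Therefore $\|b-q(\pi^k)\|\le\|b\|\exp(-k/(4n^3))$.

By Lemma 3.1, the flows $x(\pi^k)$ form a Cauchy sequence. By (1), the potential difference along every arc converges. Since $G$ is connected, $\pi^k-\pi^k_t\mathbb{1}$ converges for any fixed node $t$. The limit $\pi$ satisfies $q(\pi)=b$, and Lemma 3.1 gives (2).

The same lemma shows that two potential-based $b$-flows agree on all arcs. By (1) and connectivity, their potentials differ by a constant. □

From now on, $(x^*,\pi^*)$ denotes the *unit flow*, i.e., the potential-based $s$-$t$-flow of value 1 with $\pi^*_t=0$. Scaling it gives the reduction to a single arc.

**Theorem 3.4** (Gross et al. [8, Theorem 3.6])**.** *Let $G$ be a connected homogeneous passive potential network with distinct nodes $s$ and $t$. There is a constant $\beta_{st}>0$ with the following property. A potential-based $s$-$t$-flow with value $\lambda$ and prescribed potentials $\pi_s,\pi_t$ exists if and only if*

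$$\lambda=\psi^{-1}\big((\pi_s-\pi_t)/\beta_{st}\big).$$

*Proof.* Since $\psi(\lambda z)=\mu(\lambda)\psi(z)$, the pairs

$$\big(\lambda x^*,\ \mu(\lambda)\,\pi^*+c\,\mathbb{1}\big),\qquad c\in\mathbb{R}, \tag{3}$$

are potential-based $s$-$t$-flows of value $\lambda$. By Theorem 3.3, there are no others. So the only condition on $\pi_s$ and $\pi_t$ is

$$\pi_s-\pi_t=\mu(\lambda)\,\pi_s^*=\beta_{st}\,\psi(\lambda),\qquad\text{where }\beta_{st}:=\pi^*_s/\alpha .$$

This constant is positive because $\pi_s^*=\sum_v\pi^*_v\,q_v(\pi^*)=\sum_a\beta_a\,\psi(x^*_a)\,x^*_a>0$. □

It remains to insert (3) into the bounds.

**Theorem 3.5** (Gross et al. [8, Theorem 3.7])**.** *Under the assumptions of Theorem 3.4, the set $I_G$ is a compact, possibly empty, interval. It can be computed from the unit flow with $O(m+n^2)$ arithmetic operations and comparisons and at most two evaluations of $\mu^{-1}$. A feasible flow of any value $\lambda\in I_G$ is given by* (3) *with $c=\max_v(\underline{\pi}_v-\mu(\lambda)\pi_v^*)$.*

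*Proof.* The pair (3) satisfies the potential bounds if and only if

$$\underline{\pi}_v-\mu(\lambda)\pi^*_v\le c\le\overline{\pi}_u-\mu(\lambda)\pi^*_u\qquad\text{for all }u,v\in V.$$

If any $c$ works, the stated one does. Hence $\lambda\in I_G$ if and only if

$$\underline{x}_a\le\lambda\,x^*_a\le\overline{x}_a,\qquad a\in A, \tag{4a}$$

$$\mu(\lambda)\,(\pi^*_u-\pi^*_v)\le\overline{\pi}_u-\underline{\pi}_v,\qquad u,v\in V. \tag{4b}$$

The $2m$ inequalities (4a) are linear in $\lambda$. They define a compact interval because $x^*\ne0$. The $n^2$ inequalities (4b) are linear in $\mu(\lambda)$ and restrict it to a closed interval. Since $\mu$ is an increasing bijection of $\mathbb{R}$, we obtain $I_G$ by applying $\mu^{-1}$ to the endpoints of the second interval and intersecting with the first. □

As in [8], this operation count starts from the unit flow. By (2), the flow $x^*$ itself is found to accuracy $\varepsilon\in(0,1)$ in $O(n^3\log(n/\varepsilon))$ steps, independently of $\alpha$, $r$, and the constants $\beta_a$. Its potentials are then read off from (1).

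**Remark 3.6.** Suppose that $G$ is not connected. By Theorem 3.3 with $b=0$, a component without $s$ and $t$ has zero flow and constant potential. One only has to check that its flow intervals contain 0 and that its potential intervals have a common point. If $s$ and $t$ lie in different components, this applies to every component. Then $I_G$ is $\{0\}$ or empty, and no finite $\beta_{st}$ exists.

## 4. Finite Precision

The unit flow is irrational in general. We now verify that the procedure of Section 3 tolerates rounding.

In this section, the constants $\beta_a$ and all bounds are rational, and $\psi$ is fixed. As in [8], we assume that $\psi$ and $\psi^{-1}$ are efficiently computable. By this we mean that their values at rational points can be approximated within $2^{-k}$ in time polynomial in $k$ and the length of the argument. This holds, for instance, if $\alpha$ and $r$ are rational. The functions $\mu=\psi/\psi(1)$ and $\mu^{-1}=\psi^{-1}/\psi^{-1}(1)$ inherit this property.

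For $\theta>0$, $R\ge1$, and $y,z\in[-R,R]$, we have

$$\big|\operatorname{sgn}(y)|y|^\theta-\operatorname{sgn}(z)|z|^\theta\big|\le(2+\theta)\,R^\theta\,|y-z|^{\min\{1,\theta\}}. \tag{5}$$

This follows from subadditivity if $\theta\le1$ and from the mean value theorem if $\theta>1$. Thus, for each of the four functions above, $O(k+\log R)$ correct bits of the argument determine the value within $2^{-k}$.

**Lemma 4.1.** *For $\rho\in(0,1)$, all entries of $x^*$ and $\pi^*$ can be approximated within $\rho$ in time polynomial in the input length and $\log(1/\rho)$.*

*Proof.* Let $b$ be the balance vector of the unit flow, and let $\tau\in(0,1)$ be a power of 2 to be chosen later. We start at $\pi=0$ and maintain $\|e\|\le\|b\|=\sqrt2$. Lemma 3.1, applied to $\pi$ and $0$, then gives $|x_a(\pi)|\le\|b-e\|_1\le2n$.

Fix an integer $H\ge2\psi(2n+2)\max_a\beta_a$ of polynomial length. Raising a set $\emptyset\neq S\subsetneq V$ by $H$ makes the flow out of $S$ at least $2n+2$ on each arc of $\delta(S)$. Hence $f(H)\ge2$. By (5), we can fix $\eta=2^{-k}$, with $k$ polynomial in the input length and $\log(1/\tau)$, such that $f(h+\eta)-f(h)\le\tau$ for all $h\in[0,H]$ and all such $\pi$ and $S$.

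In each step, compute the entries of $e$ within $\tau$. Write the largest gap of the computed entries as $\gamma+2\tau$, and let $S$ be the set above it. Then

$$\|e\|_\infty\le(n-1)(\gamma+2\tau)+2\tau .$$

If $\gamma\le8\tau$, we stop, and $\|e\|_\infty\le10n\tau$. Otherwise $\|e\|_\infty\le2n\gamma$, and $S$ and $\gamma$ satisfy the hypothesis of Lemma 3.2. In particular, $\gamma\le\sqrt2\,\|e\|\le2$.

In the latter case, evaluate $f$ within $\tau$. The computed value is below $\gamma/2$ at $0$ and above $\gamma/2$ at $H$. Bisection over the multiples of $\eta$ therefore finds an $h$ such that the computed value is at most $\gamma/2$ at $h$ and exceeds $\gamma/2$ at $h+\eta$. It follows that $|f(h)-\gamma/2|\le2\tau\le\gamma/4$. By Lemma 3.2, raising $S$ by $h$ decreases $\|e\|^2$ by at least

$$\frac{3\gamma^2}{8}\ge\frac{3\,\|e\|^2}{32\,n^3}.$$

A step is taken only if $\sqrt2\,\|e\|>8\tau$, so there are $O(n^3\log(2/\tau))$ steps. The potentials remain multiples of $\eta$ and grow by at most $H$ per step. Hence all numbers have polynomial length.

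At termination, Lemma 3.1 yields $\|x(\pi)-x^*\|_\infty\le10n^2\tau$. Each difference $\pi_v-\pi_t$ is a sum of fewer than $n$ terms $\pm\beta_a\psi(x_a(\pi))$ along a path, and $\pi_v^*$ is the corresponding sum for $x^*$. By (5), we can choose $\log(1/\tau)$ polynomial in the input length and $\log(1/\rho)$ so that all errors are at most $\rho/2$. We output $\pi-\pi_t\mathbb{1}$ and an approximation of $x(\pi)$ within $\rho/2$. □

Let $I_G^\varepsilon$ be the interval of feasible values after all flow and potential bounds have been relaxed by $\varepsilon$.

**Theorem 4.2.** *Under the assumptions of Theorem 3.4 and of this section, let $\varepsilon\in(0,1)$ be a power of 2. In time polynomial in the input length and $\log(1/\varepsilon)$, one can compute an interval $J$, empty or with rational endpoints, such that*

$$I_G\subseteq J\subseteq I_G^\varepsilon .$$

*Proof.* We have $I_G\subseteq[-\Lambda,\Lambda]$ for $\Lambda:=\sum_a(|\underline{x}_a|+|\overline{x}_a|)$. Every inequality in (4) has the form $p\,g(\lambda)\le z$. Here $g$ is the identity or $\mu$, the number $z$ is rational, and $p$ is $\pm x_a^*$ or $\pi^*_u-\pi^*_v$. Using Lemma 4.1, compute a rational $\tilde p$ with $|p-\tilde p|\,g(\Lambda)\le\varepsilon/3$, and replace the inequality by

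$$\tilde p\,g(\lambda)\le z+\varepsilon/3 .$$

If $\tilde p=0$, this holds for all $\lambda$ or for none. Otherwise it defines a half-line with endpoint $g^{-1}((z+\varepsilon/3)/\tilde p)$. Enlarge the half-line by moving its endpoint to a rational number at distance at most $\rho$. We choose $\rho<1$ so that $\tilde p\,g$ varies by at most $\varepsilon/3$ between points of $[-\Lambda-1,\Lambda+1]$ at distance at most $\rho$. By (5), a polynomial value of $\log(1/\rho)$ suffices.

Let $J$ be the intersection of all these sets with $[-\Lambda,\Lambda]$. Every $\lambda\in I_G$ satisfies the new inequalities and thus lies in $J$. Every $\lambda\in J$ satisfies $\tilde p\,g(\lambda)\le z+2\varepsilon/3$, and hence $p\,g(\lambda)\le z+\varepsilon$. By (4) for the relaxed bounds, $\lambda\in I_G^\varepsilon$. □

If $J$ is empty, the network is infeasible. Otherwise, $\max J$ is at least every feasible value, and it is the value of a potential-based flow that violates no bound by more than $\varepsilon$. This flow is given by Theorem 3.5 for the relaxed bounds, and Lemma 4.1 approximates it to any desired accuracy.

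**Remark 4.3.** Removing the tolerance on a Turing machine would put the sum-of-square-roots problem in P; see [7] for this long-standing question. To see this, take $\psi(z)=z|z|$ and positive integers $k_1,\dots,k_\ell,K$. Join $s$ to a node $v$ by parallel arcs with constants $1/k_i$ and flow bounds $[0,k_i]$. Add an arc $(v,t)$ with constant 1 and flow bounds $[0,K]$. Require $\pi_s=1$, $\pi_v=0$, and $\pi_t\in[-K^2,0]$. This network is feasible if and only if $\sum_i\sqrt{k_i}\le K$.

## 5. Conclusions

For connected homogeneous passive networks, two inequalities on cuts provide the existence, uniqueness, and computation of the unit flow. The single-arc reduction and the interval of feasible values then follow by scaling.

The proof of Theorem 3.3 does not use homogeneity. It remains valid if every arc has its own potential function, provided that this function is an increasing bijection of $\mathbb{R}$ that fixes 0. In contrast, the restriction to two terminals in Theorem 3.4 is essential. Klimm et al. [12] show that networks with three or more terminals cannot, in general, be reduced to a size depending only on the number of terminals. We leave open whether another choice of the set $S$ improves the factor $n^3$ in (2).
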